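# Online Prediction on Large Diameter Graphs from Resistances Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Lever and Pontil showed that Laplacian interpolation can make on the order of $\sqrt{\Phi n}$ mistakes when predicting a labelling of cut size $\Phi$ on $n$ vertices. They obtained a logarithmic bound by restructuring the whole graph. We prove that the learner need not see the graph at all. The effective resistances between the queried vertices, which the Laplacian kernel provides, suffice for $O(\Phi\log n\log\log n)$ mistakes. In polynomial time they suffice for $O(\Phi^2\log n)$ mistakes. Under an assumption on random parity constraints, no polynomial time learner with this information achieves $\Phi\cdot\mathrm{polylog}(n)$. The limitation of the Laplacian kernel is thus computational. With shortest path distances in place of resistances it disappears: an efficient nearest neighbour rule makes $O(\Phi\log^2 n)$ mistakes.

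## 1 Introduction

We consider online prediction of the labelling of a graph by a learner who is never shown the graph. *Nature* fixes a connected $n$-vertex graph and labels its vertices with $\pm1$. On each trial *nature* selects a vertex and reports its effective resistance to each vertex selected earlier. The *learner* guesses the label and is then told it. We call such a learner a *resistance algorithm*. Resistances are the squared distances induced by the Laplacian kernel, and both minimum semi-norm interpolation [21] and the Pounce algorithm [10] can be run from them. We bound the number of mistakes $M$ in terms of the cut size $\Phi$ of the labelling.

Herbster, Lever and Pontil [12] found graphs on which interpolation makes on the order of $\sqrt{\Phi n}$ mistakes, and they presented this as a limitation of Laplacian-based algorithms. Their two remedies, the spine and the binary support tree, both begin with a traversal of the entire graph. This leaves open where the fault lies. Has the Laplacian kernel lost the information needed for a logarithmic bound, or do the usual algorithms fail to use it?

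We show that the information is there. Our main result (Theorem 10) is a resistance algorithm with
$$M=O(\Phi\log n\log\log n)$$
on every unweighted graph, for $\Phi\geq 1$. On a path, $\Omega(\Phi\log(n/\Phi))$ mistakes can be forced even when the graph is known. So for $\Phi\le n^{1-\varepsilon}$ the bound is optimal up to the factor $\log\log n$. The theorem extends to weighted graphs and adapts to cluster structure.

The proof rests on the fact that the Laplacian kernel arises from a hidden kernel of rank $O(\Phi)$ by making some equally labelled pairs *more* similar. We give a cutting plane method which such changes cannot harm.

This algorithm is not efficient. We give a second, whose time per trial is polynomial in $\Phi$ and $\log n$, with $M=O(\Phi^2\log n)$ (Theorem 12). We also show that some gap is to be expected. Any noisy halfspace problem can be written exactly as the resistances of an unweighted graph with a small cut, so an efficient near-linear bound would contradict a known hardness assumption (Theorem 5). Finally, shortest path distances among the queried vertices do permit an efficient near-linear bound (Theorem 14).

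**Previous work.** Mistake bounds for the Laplacian kernel were proved in [14, 10]. The best earlier bound we know for a resistance algorithm is that of Pounce [10], which is of order $\sqrt{\Phi n}$ in the worst case. Bounds logarithmic in $n$ have been obtained from spines [12], routing [8], spanning trees [4, 5], $p$-seminorms [11] and the Ising model [13]. All of these work with the edges of the graph, and some exploit them to obtain refinements, such as the resistance-weighted cut size of [5], which we do not claim. Earlier models of unknown graphs [17, 9] reveal edges or paths as the game proceeds. That resistances can be dominated by terms depending on one endpoint only was shown in [19].

Our analysis borrows three devices: reference scales for constraints from Atkinson and Vaidya [1], the determinant argument familiar from the second-order perceptron [3], and voting over copies of a learner with guessed side information from Auer and Long [2].

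## 2 Preliminaries

Let $\mathcal G=(V,E)$ be a connected graph with $n$ vertices, positive edge weights (conductances) and Laplacian $G$. An *unweighted* graph is a simple graph with unit weights. The cut size of $u\in\{-1,1\}^V$ is $\Phi=\frac14u^TGu$. Writing $\mathbf 1_x$ for a coordinate vector, the effective resistance [7] is
$$r(x,x')=(\mathbf 1_x-\mathbf 1_{x'})^TG^+(\mathbf 1_x-\mathbf 1_{x'})=\max_{f\in\mathbb R^V}\{2(f_x-f_{x'})-f^TGf\}.\tag{1}$$
The trial sequence is $(x_1,y_1),(x_2,y_2),\dots$ with $y_t=u(x_t)$, and $X$ is the set of queried vertices.

**Definition 1.** *A resistance algorithm predicts $y_t$ from the labels $y_s$, $s<t$, and the numbers $r(x_s,x_{s'})$, $s,s'\le t$.*

**Definition 2.** *The boundary $\partial$ is the set of endpoints of edges whose ends have different labels. For $\rho\ge0$, let $\mathcal N(\rho)$ be the least number of sets of resistance diameter at most $\rho$ whose union contains either all of $\partial$ or all of $X$.*

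Let $R$ be the resistance diameter of $X$, and put
$$\gamma=\frac1{4\Phi+1},\qquad W=\max\{16,\;4\Phi+1,\;R+1\}.$$
On an unweighted graph $\mathcal N(0)\le|\partial|\le2\Phi$ and $W=O(n^2)$. Implied constants are absolute, and we have not tried to make them small.

## 3 Limitations of efficient resistance algorithms

We first show that resistances can conceal a hard learning problem. To keep the graphs unweighted we need to realise rational resistances economically.

**Lemma 3.** *Let $\varrho\ge2$ be a fraction with denominator $b\ge2$. There is an unweighted graph on $O(\varrho+\log^2b)$ vertices, two of which are at resistance $\varrho$.*

*Proof.* For $1\le a\le b$ let $S(a)$ be the sum of the partial quotients of $a/b$. Following the continued fraction gives a series-parallel network of $S(a)$ unit resistors with resistance $a/b$. Yao and Knuth [20] proved that the mean of $S(a)$ is $O(\log^2b)$.

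More than half of the values $a$ have $S(a)$ at most three times the mean. Hence the numerator of $\varrho$ is congruent modulo $b$ to a sum $a+a'$ of two such values. Join their networks in series with a path of length $\varrho-(a+a')/b$, which is a nonnegative integer. To remove parallel edges, replace each unit resistor by two parallel paths of length two. $\square$

**Theorem 4.** *Given positive integers $m,d,L$, one can compute in polynomial time rationals $\Lambda,\kappa$ and an integer $n=\mathrm{poly}(m,d,L)$ with the following property. Let $\xi_1,\dots,\xi_m\in\{-1,1\}^d$ have arbitrary labels $y_1,\dots,y_m$. Let $w\in\mathbb Z^d$ satisfy $\|w\|\le L$ and $\langle w,\xi_t\rangle\ne0$ for all $t$. Then there is a labelled, connected, unweighted $n$-vertex graph containing vertices $x_1,\dots,x_m$ with labels $y_1,\dots,y_m$ such that*
$$r(x_s,x_t)=\Lambda-2\kappa\langle\xi_s,\xi_t\rangle\quad(s\ne t),\qquad \Phi=2d+|\{t:y_t\langle w,\xi_t\rangle<0\}|.\tag{2}$$

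*Proof.* Let $\sigma_t=\mathrm{sgn}\langle w,\xi_t\rangle$. Let $\chi_{st}$ be $1$ if $\sigma_s=\sigma_t$ and $0$ otherwise. Put
$$\xi'_t=\xi_t-\frac{\sigma_tw}{\|w\|^2},\qquad \beta_t=\frac{|\langle w,\xi_t\rangle|-1/2}{\|w\|^2}\ge\frac1{2L^2}.$$
Then $\|\xi_t'\|_\infty\le2$, and expanding gives
$$\langle\xi_s,\xi_t\rangle=\langle\xi'_s,\xi'_t\rangle+(2\chi_{st}-1)(\beta_s+\beta_t).\tag{3}$$

We begin with a weighted *core*. Let $q=2d$, $\theta=1/(24q^2L^2)$ and $\kappa=1/(8q^2\theta(\theta+2))$, so that $\kappa\ge L^2$. Take two $q$-cliques, the positive and the negative side, with conductance $\theta/q$ on each edge. Join them by a perfect matching of unit edges. The Laplacian $C$ of the core has eigenvalue $\theta$ on vectors $(f,f)$ and $\theta+2$ on vectors $(f,-f)$, where $f\perp\mathbf 1$. It has eigenvalue $2$ on $(\mathbf 1,-\mathbf 1)$.

Let $H$ be the $m\times2q$ matrix whose row $t$ is the probability vector $\frac1q(\mathbf 1+\xi'_t/4,\ \mathbf 1-\xi'_t/4)$ on side $\sigma_t$ and zero on the other side. Its nonzero entries are at least $1/(2q)$. The eigenvalues give
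$$(HC^+H^T)_{st}=\kappa\langle\xi_s',\xi_t'\rangle-\frac1{4q}+\chi_{st}\varepsilon_{st},\qquad \varepsilon_{st}=\frac{\langle\xi'_s,\xi'_t\rangle}{8q^2(\theta+2)}+\frac1{2q}\in[-1,1].$$
Let $N=\Delta I+N_0$, where $N_0$ has zero diagonal and off-diagonal entries $\chi_{st}(2\kappa(\beta_s+\beta_t)-\varepsilon_{st})$. These entries are at least $1$ when $\chi_{st}=1$. By (3),
$$(HC^+H^T+N)_{st}=\kappa\langle\xi_s,\xi_t\rangle+\kappa(\beta_s+\beta_t)-\frac1{4q}\qquad(s\ne t).\tag{4}$$

Now add $m$ terminals, placing terminal $t$ on side $\sigma_t$. For potentials $f$ on the terminals and $g$ on the core, consider the quadratic form
$$(f-Hg)^TN^{-1}(f-Hg)+g^TCg.\tag{5}$$
We claim that it is a Laplacian form when the integer $\Delta$ is a sufficiently large polynomial in $m,d,L$. It is then positive semidefinite and vanishes on constants, so only the signs of the off-diagonal coefficients need checking.

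Let $\nu\geq 1$ be a polynomial bound on the row sums of $N_0$. The matrix $N^{-1}$ vanishes between the two sides, and it differs from $\Delta^{-1}I-\Delta^{-2}N_0$ by a matrix with absolute row sums at most $2\nu^2/\Delta^3$. Hence the only edges between the sides are the $q$ matching edges. Within a side the conductances are
$$-(N^{-1})_{st}\in\Big[\frac1{2\Delta^2},\frac{2\nu}{\Delta^2}\Big],\qquad (N^{-1}H)_{tp}\in\Big[\frac1{4q\Delta},\frac2\Delta\Big],\qquad \frac\theta q-(H^TN^{-1}H)_{pp'}\in\Big[\frac\theta{2q},\frac\theta q\Big],$$
where $p,p'$ are distinct core vertices. This proves the claim. Each of these edges has a rational resistance, of polynomial bit length, lying between $2$ and $\mathrm{poly}(m,d,L)$.

Substitute $f=f'+Hg$ in (1) and (5). The resistance between terminals $s$ and $t$ is then seen to be
$$(\mathbf 1_s-\mathbf 1_t)^T(HC^+H^T+N)(\mathbf 1_s-\mathbf 1_t).$$
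By (4) this equals $\omega_s+\omega_t-2\kappa\langle\xi_s,\xi_t\rangle$ for polynomially bounded rationals $\omega_t$. Choose a polynomially bounded integer $\Lambda$, depending only on $m,d,L$, such that $\Lambda/2-1-\omega_t\ge2$ always holds. To terminal $t$ attach a resistor of this value, followed by a unit edge ending at a new vertex $x_t$. The resistances are now as in (2).

Replace every resistor, other than the matching edges and the $m$ final unit edges, by a graph from Lemma 3. Label $x_t$ with $y_t$ and every other vertex with its side. Pad to $n$ vertices with leaves labelled like their neighbours. The cut size is as in (2). $\square$

Daniely's *strong random XOR assumption* [6, Assumption 1.2] is the following. There are $c>0$ and $\eta_0\in(0,\frac12)$ such that, for every $s$ and with $\ell=\log^sv$, no efficient algorithm distinguishes random systems of $v^{c\ell}$ parity constraints of length $\ell$ on $v$ variables from systems in which a $1-\eta_0$ fraction can be satisfied.

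Under this assumption he proves the following for every $\alpha>0$ [6, Theorem 1.4]. No polynomial time learner achieves error $\frac12-1/\mathrm{poly}(d)$ on all distributions over $\{-1,1\}^d\times\{-1,1\}$ for which some $w$ with $\|w\|_1\le\mathrm{poly}(d)$ satisfies
$$\Pr(y\langle w,\xi\rangle\le1)\le\eta:=2^{-(\log d)^{1-\alpha}}.$$

**Theorem 5.** *Under the strong random XOR assumption, for every $\varepsilon\in(0,1)$, no resistance algorithm which is given $n$ and takes $\mathrm{poly}(n)$ time per trial satisfies $M\le(\Phi+1)\,2^{(\log n)^{1-\varepsilon}}$ on all unweighted graphs.*

*Proof.* Take $\alpha=\varepsilon/2$ and a distribution as above. Round the coordinates of $dw$ to the nearest integers, double the result and add $1$ to the first coordinate. The new vector has odd inner product with every $\xi$, and it classifies correctly whenever $y\langle w,\xi\rangle>1$.

Draw $m=d^2$ examples and run the algorithm on the resistances (2), which can be computed without knowing $w$. By Theorem 4 they come from a graph with $n=\mathrm{poly}(d)$ and $\mathbb E\Phi\le2d+\eta m$. Hence
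$$\mathbb EM/m\le(3/d+\eta)\,2^{O((\log d)^{1-\varepsilon})}\to0.$$
The prediction rule in use on a uniformly random trial can be evaluated in polynomial time and has expected error $\mathbb EM/m$. By Markov's inequality this contradicts Daniely's theorem. $\square$

The same reduction, with $m=\lceil d^{2-\varepsilon/2}\rceil$, turns an efficient bound $\Phi^{2-\varepsilon}\mathrm{polylog}(n)$ into a learner for halfspaces with polynomial weights at noise rate $d^{-1+\varepsilon/2}$. The classical algorithm [15] tolerates a rate of $O(\log d/d)$, and we know of no polynomial improvement.

## 4 A hidden kernel of low rank

We work with the Laplacian kernel anchored at the first queried vertex,
$$K=Q^{-1},\qquad Q=G+\mathbf 1_{x_1}\mathbf 1_{x_1}^T.$$
Since $Q\mathbf 1=\mathbf 1_{x_1}$, we have $K(x_1,\cdot)=1$. Thus $f=K(\mathbf 1_x-\mathbf 1_{x'})$ vanishes at $x_1$ and solves $Gf=\mathbf 1_x-\mathbf 1_{x'}$. It follows that $r(x,x')=K(x,x)+K(x',x')-2K(x,x')$, and so
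$$K(x,x')=1+\tfrac12\big(r(x_1,x)+r(x_1,x')-r(x,x')\big).$$
A resistance algorithm can therefore evaluate $K$ on queried vertices, where $|K|\le W$. We write
$$A_{st}=y_sy_tK(x_s,x_t).$$

**Lemma 6.** *There is a Euclidean space containing vectors $u,b_1,b_2,\dots$ such that*

*(a) $A_{st}\ge\langle b_s,b_t\rangle$ for all $s,t$;*

*(b) $\langle b_t,u\rangle=1$, $\|u\|^2=1/\gamma$ and $\|b_t\|^2\le W$;*

*(c) for every $\rho\ge0$ there is a subspace $U\ni u$, of dimension $d\le\mathcal N(\rho)+2$, such that every $b_t$ lies within distance $\sqrt\rho$ of $U$.*

*Proof.* Give $\mathbb R^V$ the inner product $f^TQg$. The vector $k_x=K\mathbf 1_x$ satisfies $\langle k_x,f\rangle=f(x)$, and the labelling $u$ has $\|u\|^2=4\Phi+1$.

Let $P=\partial\cup\{x_1\}$ and $\mathcal H=\mathrm{span}\{k_p:p\in P\}$. The space $\mathcal H$ consists of the functions harmonic outside $P$, so it contains $u$. Its orthogonal complement consists of the functions vanishing on $P$. Write $k_x=h_x+n_x$ with $h_x\in\mathcal H$ and $n_x\perp\mathcal H$.

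The vector $n_x$ represents evaluation at $x$ on $\mathcal H^\perp$. It is therefore zero for $x\in P$. For $x,x'\notin P$, the number $\langle n_x,n_{x'}\rangle$ is the $(x,x')$ entry of the inverse of the principal submatrix of $G$ on $V\setminus P$. By the Neumann series, this entry is a sum of positive terms over the walks from $x$ to $x'$ that avoid $P$. It is thus nonnegative, and it is zero if $u(x)\ne u(x')$.

Setting $b_t=y_th_{x_t}$ gives (a). Part (b) follows from $\langle h_x,u\rangle=\langle k_x,u\rangle=u(x)$ and $\|h_x\|^2\le K(x,x)$.

For (c), note that $\|h_x-h_{x'}\|^2\le\|k_x-k_{x'}\|^2=r(x,x')$. Given a cover of $X$, let $U$ be spanned by $u$ and one $h_x$ from each set. Given a cover of $\partial$, let $U$ be spanned by $u$, $k_{x_1}$ and one $k_p$ from each set. The second choice suffices because $h_x$ is a convex combination of the $k_p$. Indeed, every $f\in\mathcal H$ satisfies $f(x)=\sum_p\pi_x(p)f(p)$, where $\pi_x$ is the distribution of the point at which a random walk from $x$ first meets $P$. Hence $h_x=\sum_p\pi_x(p)k_p$. $\square$

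By (b) and the Cauchy–Schwarz inequality, for all real coefficients $c_t$,
$$\Big\|\sum_tc_tb_t\Big\|^2\ge\gamma\Big(\sum_tc_t\Big)^2.\tag{6}$$

If the learner could evaluate the hidden kernel $\langle h_x,h_{x'}\rangle$, it would face an ordinary halfspace problem in dimension at most $|\partial|+1$. But this kernel depends on the unknown labelling, and the learner sees only the upper bounds (a), which may form a matrix of full rank. Our two resistance algorithms use nothing about the graph beyond Lemma 6 and the bound $|K|\le W$.

## 5 Predicting with resistances

We first analyse a learner which receives an integer *hint* after each mistake. The hints are then removed by voting.

The learner stores the set $S$ of trials on which it has erred, a *scale* $\lambda_s>0$ for each $s\in S$, and a symmetric matrix $\hat A$ indexed by $S$. Off the diagonal $\hat A$ equals $A$. Its diagonal is determined by the hints. The learner's weights $c$ are a minimiser, selected by any fixed rule, in
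$$F=\min_{c>0}\Big\{\sum_{s\in S}\frac{\lambda_s}{c_s}+\frac12c^T\hat Ac\Big\}.\tag{7}$$
For a new trial $t$ whose label has been revealed, and for $\ell>0$, let
$$\mathcal V(\ell)=\Big\{v\in\mathbb R^{S\cup\{t\}}:\ v_t=16\ell,\ \ \sum_{s\in S}(v_s/\lambda_s)^2\le\frac1{16}\Big\},$$
$$a_t(\ell)=\frac1{(16\ell)^2}\max_{v\in\mathcal V(\ell)}\Big\{\frac18-2v_t\sum_{s\in S}A_{st}v_s-v_S^T\hat Av_S\Big\}.$$
Thus $a_t(\ell)$ is the largest value of the new diagonal entry $\hat A_{tt}$ for which some $v\in\mathcal V(\ell)$ has $v^T\hat Av\le\frac18$. Taking $v_S=0$ shows that $a_t(\ell)\ge1/(2048\ell^2)$. Since $v_S$ ranges over a fixed bounded set, $a_t(\ell)\to0$ as $\ell\to\infty$.

**Definition 7.** *The hinted learner starts with $S=\emptyset$. It predicts the sign of $\sum_{s\in S}c_sy_sK(x_s,x_t)$, taking $+1$ at zero. After a mistake it receives a hint $j\in\mathbb Z$, adds $t$ to $S$ with $\lambda_t=2^j$ and $\hat A_{tt}=a_t(2^j)$, and recomputes $c$. Then, as long as some $s$ has $c_s<\lambda_s$, it halves one such $\lambda_s$ and recomputes $c$.*

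*The truthful hint is the largest $j$ for which $a_t(2^j)\ge\|b_t\|^2$.*

The truthful hint exists, since $\gamma\le\|b_t\|^2\le W$. With truthful hints, $\hat A$ dominates the Gram matrix $B=(\langle b_s,b_{s'}\rangle)_{s,s'\in S}$ entrywise. By (6), $c^T\hat Ac\ge\gamma(\sum_sc_s)^2$ for all $c\ge0$. So the minimum in (7) is attained, $F\ge0$, and the minimiser satisfies
$$(\hat Ac)_s=\lambda_s/c_s^2.\tag{8}$$
Each halving lowers $F$ by more than $\frac12$, so every update terminates. When it does, with $|S|=m$, equation (8) gives
$$c\ge\lambda,\qquad c^T\hat Ac\le m,\qquad\sum_s\lambda_s\le\sqrt{m/\gamma}.\tag{9}$$

**Lemma 8.** *After $m$ mistakes with truthful hints, at least $m/2$ of the scales have never been halved.*

*Proof.* Initially $F=0$, and $F$ is never negative. It therefore suffices to show that adding a trial $t$ raises $F$ by at most $\frac14$.

Extend $c$ by $c_t=0$, and choose $v\in\mathcal V(\lambda_t)$ with $v^T\hat Av\le\frac18$. We evaluate the new objective at $c+v$. Put $\zeta_s=v_s/c_s$ for the old indices. Since $c_s\ge\lambda_s$, we have $\|\zeta\|\le\frac14$, so $c+v>0$. The mistake means that $\sum_sA_{st}c_s\le0$. Together with (8) this gives $v^T\hat Ac\le\sum_s\zeta_s\lambda_s/c_s$. The objective therefore increases by at most
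$$\frac{\lambda_t}{v_t}+\sum_s\frac{\lambda_s}{c_s}\Big(\frac1{1+\zeta_s}-1+\zeta_s\Big)+\frac12v^T\hat Av\ \le\ \frac1{16}+\frac43\|\zeta\|^2+\frac1{16}\ <\ \frac14.\qquad\square$$

**Lemma 9.** *Let $\rho\ge0$, and let $d$ be as in Lemma 6(c). With truthful hints, the learner makes $O(d\log W+\rho/\gamma)$ mistakes on any subsequence of the trials. Every truthful hint satisfies $|j|=O(\log W)$.*

*Proof.* Consider the state after $m$ mistakes. The matrix $N=\hat A-B$ is entrywise nonnegative and $B$ is positive semidefinite. By (9),
$$\lambda^TN\lambda\le c^TNc\le c^T\hat Ac\le m.$$
Hence at most $m/4$ indices have $\lambda_s(N\lambda)_s>4$. Remove these, and also those whose scale has ever been halved. By Lemma 8 the remaining set $T$ has $|T|\ge m/4$. The symmetric nonnegative matrix $\tilde N=(\lambda_sN_{ss'}\lambda_{s'})_{s,s'\in T}$ has row sums at most $4$, and so has spectral norm at most $4$.

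Put $g_s=\lambda_sb_s$, and for $t\in T$ let
$$\tau_t=\min_\delta\Big\{\Big\|g_t-\sum_{s\in T,\,s<t}\delta_sg_s\Big\|^2+\|\delta\|^2\Big\}.$$
We claim that $\tau_t>\tau:=2^{-34}$. Suppose not, and let $\delta$ be the minimiser. Set $v_t=32\lambda_t$, set $v_s=-32\delta_s\lambda_s$ for $s\in T$ with $s<t$, and let all other coordinates be zero.

Scales in $T$ have not changed since they were assigned, and entries of $\hat A$ never change. So $v$ belonged to $\mathcal V(2\lambda_t)$ at trial $t$. If the diagonal entry at $t$ is taken to be $\|b_t\|^2$, the quadratic form at $v$ equals
$$2^{10}\Big(\Big\|g_t-\sum_s\delta_sg_s\Big\|^2-2\sum_s\tilde N_{ts}\delta_s+\delta^T\tilde N\delta\Big)\le2^{10}\big(\tau+8\sqrt\tau+4\tau\big)\le\frac18.$$
Thus $a_t(2\lambda_t)\ge\|b_t\|^2$. This contradicts the maximality of the truthful hint and proves the claim.

Let $\Gamma$ be the Gram matrix of $(g_s)_{s\in T}$. The successive Schur complements of $I+\Gamma$ are the numbers $1+\tau_t$. Hence
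$$\ln\det(I+\Gamma)\ge\frac m4\ln(1+\tau).\tag{10}$$
Write $\Gamma=\Gamma_1+\Gamma_2$, using the components of the $g_s$ in $U$ and in $U^\perp$ respectively. Both summands are positive semidefinite, so $\det(I+\Gamma)\le\det(I+\Gamma_1)\det(I+\Gamma_2)$.

The matrix $\Gamma_1$ has rank at most $d$, and by (9) its trace is at most $Wm/\gamma\le W^2m$. Concavity of the logarithm and the inequality $\ln(1+x)\le\sqrt x$ give
$$\ln\det(I+\Gamma_1)\le d\ln(1+W^2m/d)\le2d\ln W+\sqrt{dm}.$$
By Hadamard's inequality and (9),
$$\ln\det(I+\Gamma_2)\le\sum_{s\in T}\ln(1+\rho\lambda_s^2)\le\sqrt\rho\sum_s\lambda_s\le\sqrt{\rho m/\gamma}.$$
Comparison with (10) gives $m=O(d\log W+\rho/\gamma)$.

It remains to bound the hints. The choice $\rho=R$ shows that $m=O(W^2)$. Since $a_t(\ell)\ge1/(2048\ell^2)$ and $\|b_t\|^2\le W$, we have $2^j=\Omega(W^{-1/2})$. In the other direction, the positive vector $c+v$ in the proof of Lemma 8 has objective value at most $m/4$ and has a coordinate equal to $16\cdot2^j$. Hence $\gamma(16\cdot2^j)^2\le m/2$, and $2^j=O(W^{3/2})$. $\square$

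Each hint thus carries only $O(\log\log W)$ bits, and our main result follows.

**Theorem 10.** *There is a deterministic resistance algorithm, with no parameters, such that on every connected weighted graph, for every labelling, every trial sequence and every $\rho\ge0$,*
$$M=O\Big(\big[(\mathcal N(\rho)+1)\log W+(\Phi+1)\rho\big]\log\log W\Big).\tag{11}$$
*In particular, $M=O((\Phi+1)\log n\log\log n)$ on unweighted graphs.*

*Proof.* Maintain a weighted population of copies of the hinted learner, initially one copy of weight $1$. Predict by weighted majority, and change nothing when the prediction is correct.

When the prediction is wrong, replace each copy that erred by one child for each $j\in\mathbb Z$. The child updates with hint $j$ and receives the fraction $1/(8(1+j^2))$ of its parent's weight. It is discarded if, at any point of the update, the minimum in (7) is negative or is not attained. The updates of all remaining children terminate, since each halving lowers $F$ by more than $\frac12$.

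The fractions sum to less than $\frac12$, and the copies that erred held at least half of the weight. After $M$ mistakes the total weight is therefore at most $(3/4)^M$.

One line of descent receives only truthful hints. It is the hinted learner run on the subsequence of trials on which the vote erred, and it is never discarded. By Lemma 9 it branches $m=O(d\log W+\rho/\gamma)$ times, and its weight stays at least $(\log W)^{-O(m)}$. Hence $M=O(m\log\log W)$, which is (11). For the last statement take $\rho=0$. $\square$

The bound does not depend on $n$. Up to logarithmic factors it also contains the Pounce bound [10], which is the covering number of $X$ plus $4\Phi\rho+1$, and it allows the cover to be taken over the boundary instead. Both regimes of the "best of both worlds" theorem of [12] are thus available, up to these factors, from the kernel of the original graph.

If a bound on $W$ is known, each copy needs only $O(\log W)$ children. The population is then finite, but it still grows exponentially.

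## 6 Prediction in polynomial time

Our efficient resistance algorithm collects averages of past examples which have little similarity to each other. There cannot be many of these.

**Lemma 11.** *Let $p_1,\dots,p_J$ be probability vectors on the trials such that $p_i^TAp_j\le\gamma/2$ for all $i\ne j$. Then $J\le\max\{2d,16\rho/\gamma\}$, with $\rho$ and $d$ as in Lemma 6(c).*

*Proof.* Let $z_i=\sum_sp_i(s)b_s$. Then $\langle z_i,u\rangle=1$, each $z_i$ lies within $\sqrt\rho$ of $U$, and $\langle z_i,z_j\rangle\le\gamma/2$ for $i\neq j$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $\{\alpha:\sum_i\alpha_iz_i\perp U\}$. Its rank is at least $J-d$. Since $u\in U$, every $\alpha$ in its range has coordinate sum zero. The positive and negative parts of $\alpha$ therefore both have mass $\mu=\|\alpha\|_1/2$. Applying (6) to each part,
$$\Big\|\sum_i\alpha_iz_i\Big\|^2\ge\gamma\mu^2+\gamma\mu^2-2\cdot\frac\gamma2\mu^2=\frac\gamma4\|\alpha\|_1^2.$$
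Take $\alpha=\Pi\sigma$ with $\sigma$ uniform in $\{-1,1\}^J$. The expectation of the left side is at most the sum of the squared distances from the $z_i$ to $U$, and hence at most $J\rho$. Also $\mathbb E\|\alpha\|_1\ge\mathbb E\,\sigma^T\Pi\sigma\ge J-d$. If $J\ge2d$ we obtain $\gamma J^2/16\le J\rho$. $\square$

We use a standard consequence of Vaidya's cutting plane method [18, 16]. There is a deterministic polynomial time learner, which changes state only after mistakes, with the following guarantee. It makes $O(j\log(jW))$ mistakes on any sequence of examples $(\phi,y)\in[-W,W]^j\times\{-1,1\}$ for which some probability vector $c$ satisfies $y\langle c,\phi\rangle\ge1/(4W)$ throughout. The method applies because every vector within $\ell_\infty$-distance $1/(8jW^2)$ of $c$ classifies correctly, and each mistake supplies a separating hyperplane.

**Theorem 12.** *Let $h=\min_{\rho\ge0}\{\mathcal N(\rho)+1+(\Phi+1)\rho\}$, and suppose that $W$, or an upper bound used in its place, is given. There is a deterministic resistance algorithm which takes $\mathrm{poly}(h,\log W)$ time per trial and satisfies*
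$$M=O(h^2\log W).$$
*In particular, $M=O((\Phi+1)^2\log n)$ on unweighted graphs.*

*Proof.* Let $p_1$ be the point mass on the first trial. The algorithm proceeds in phases. In phase $j$ it runs a fresh copy of the cutting plane learner on the features
$$\phi_i(x)=\sum_sp_i(s)\,y_sK(x_s,x),\qquad i=1,\dots,j.$$
After each mistake it tests, by linear programming, whether some probability vector has margin at least $1/(4W)$ on all the mistakes of the phase. If none does, the phase ends. A phase therefore contains $O(j\log(jW))$ mistakes.

When the phase ends, linear programming duality gives a probability vector $p_{j+1}$ on its mistakes such that
$$p_i^TAp_{j+1}=\sum_tp_{j+1}(t)\,y_t\phi_i(x_t)<\frac1{4W}\qquad(i\le j).$$
To keep the numbers short, the algorithm rounds kernel values to within $1/(8W)$, and it rounds $p_{j+1}$ to a probability vector within $\ell_1$-distance $1/(8W^2)$. The true values then satisfy $p_i^TAp_{j+1}\le1/(2W)\le\gamma/2$.

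By Lemma 11 there are $O(h)$ phases. The choice $\rho=R$ gives $h=O(W^2)$, so $M=O(h^2\log W)$. Only $x_1$ and the mistaken vertices are stored, and all rounded numbers have $O(\log W)$ bits. This gives the time bound. $\square$

We close by showing that the barrier of Theorem 5 does not come merely from hiding the graph. Let $\mathcal G$ be unweighted, and suppose that the learner is told the shortest path distances $D_{st}$ between $x_s$ and $x_t$ in place of resistances. The ordinary nearest neighbour rule can then make on the order of $n$ mistakes [14, 12]. We repair it by giving each stored vertex a radius which shrinks when that vertex causes mistakes.

**Definition 13.** *The shrinking neighbour algorithm stores the first trial with radius $\varrho_1=0$. On trial $t$ it finds a stored $s$ minimising $D_{st}-\varrho_s$ and predicts $y_s$. After a mistake it stores $t$ with the possibly negative radius $\varrho_t=\varrho^0_t:=D_{st}-\varrho_s$, and then charges $s$. If this is the $2i$-th charge to $s$ and $\varrho_s>0$, it resets*
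$$\varrho_s=\max\{0,\ \varrho_s^0-\tfrac12(3/2)^{i-1}\}.$$

**Theorem 14.** *On any connected unweighted graph in which the queried vertices have pairwise distances at most $D$, where $D\ge2$, the shrinking neighbour algorithm satisfies*
$$M\le1+O(|\partial|\log^2D)\le1+O(\Phi\log^2D).$$

*Proof.* We may assume that $\partial\ne\emptyset$. Let the *colour* of trial $s$ be a boundary vertex nearest to $x_s$, and let $\delta_s$ be $\frac12$ plus the distance to that vertex. Trials of the same colour have $D_{st}\le\delta_s+\delta_t-1$. Trials with different labels have $D_{st}\ge\delta_s+\delta_t$, because a path between them contains a cut edge.

Radii never increase, and each new radius is the minimum of $D_{st}-\varrho_s$ over stored $s$. Hence $\varrho_s+\varrho_t\le D_{st}$ holds at all times for distinct stored trials. Since $\varrho_1=0$, every radius is at most $D$. Define the *excess* $\eta_s=\varrho_s-\delta_s$. Then
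$$\eta_s+\eta_t\le-1\quad\text{for distinct stored trials of the same colour,}\tag{12}$$
$$\eta_s+\eta_t\ge0\quad\text{when $t$ is stored and $s$ is about to be charged.}\tag{13}$$

Call a stored trial *large* while its excess is nonnegative. By (12), each colour has at most one large trial at any time. A trial stored with excess $\eta^0\ge0$ stays large until $\frac12(3/2)^{i-1}$ first exceeds $\eta^0$, which takes $O(\log D)$ charges. At that moment its *deficit* $-\eta$ is at most $\max\{\frac12,\eta^0/2\}$. Call it a *guard* from then until it has received two further charges. The deficit of a guard does not change.

Suppose that $s<t$ are simultaneously guards of one colour, with deficits $f_s$ and $f_t$. When $t$ was stored it was large. By (12), $s$ was then already a guard, and $f_s\ge1+\eta_t^0$. Hence $f_s\ge1$ and $f_t\le f_s/2$. Deficits of guards are at most $D$, so each colour has at most $\log_2D+2$ guards at any time.

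Let $\ell$ be the number of trials so far which were large when stored. By (13), each charge to a guard comes with the storing of a large trial. There are therefore at most $\ell/2$ former guards. Counting large trials, guards and former guards,
$$\ell\le|\partial|+|\partial|(\log_2D+2)+\ell/2,$$
so $\ell=O(|\partial|\log D)$. By (13) again, every mistake after the first trial either stores a large trial or charges one. Thus $M\le1+O(\ell\log D)$. $\square$

Each trial requires one distance evaluation per stored vertex. The algorithm can therefore be used on graphs far too large to traverse, provided that distances can be computed.

## 7 Conclusion

We have shown that the Laplacian kernel, restricted to the queried vertices, contains enough information to match the worst-case guarantee of the spine up to a factor $\log\log n$ whenever $\Phi\le n^{1-\varepsilon}$. A bound logarithmic in $n$ is attainable in polynomial time, at the price of a quadratic dependence on the cut size. Under the strong random XOR assumption that dependence cannot be made near-linear, although it can when resistances are replaced by shortest path distances. We do not know whether the factor $\log\log W$ in Theorem 10 is necessary, or whether the exponent $2$ in Theorem 12 is optimal for efficient algorithms.
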